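# Optimal Lifts for Nonlinear Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low algebraic dimension matrix completion (LADMC) replaces each column of a partially observed matrix by its $p$-fold tensor power and then applies low-rank matrix completion. The same procedure makes sense for any lift whose features depend on at most $p$ coordinates each. We ask which of these lifts needs the fewest observed entries per column. We answer this for a generic union of $K$ subspaces of dimension $r>p$, allowing arbitrary measurable features, even ones chosen with knowledge of the subspaces. For every $K$, all such lifts need more than $K^{1/p}r/7$ entries per column. For large $K$, the monomials of degree $\lceil r(p-1)/(r-p)\rceil$ in at most $p$ variables are optimal to within two entries. This lift is the tensor power exactly when $r\ge p^2$. For smaller $r$ it beats the tensor power by a constant factor. The main tool is a rigidity theorem: a sum of $p$-variate functions that vanishes on sufficiently many generic subspaces is a polynomial.

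## 1 Introduction

A matrix whose columns lie in a union of subspaces (UoS) is often of full rank, so low-rank matrix completion (LRMC) does not apply to it. Ongie, Pimentel-Alarcón, Balzano, Willett and Nowak [1] proposed to apply LRMC to its tensorized representation instead, in which each column $x\in\mathbb R^d$ becomes $x^{\otimes p}$. For a generic union of $K$ subspaces of dimension $r$, they showed, under some restrictions on the parameters, that $O(K^{1/p}r+p)$ observed entries per column suffice. LRMC in the original domain needs about $Kr$.

Tensorization is compatible with missing data because each of its features can be computed from $p$ entries of $x$. Many other features share this property: monomials such as $x_i^2x_j$, Gaussian bumps in a few coordinates, shallow decision trees, and small neural networks. This raises two questions.

- Could other features of the same order succeed with fewer observed entries?
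- Could a lift with far fewer features match a given tensorization?

This paper answers both for UoS data. The following is an informal version of the answer to the first.

**Theorem (simplified).** *Let $2\le p<r$, and let the columns lie in a union of $K$ independent, uniformly random $r$-dimensional subspaces. Put*
$$q^*=\left\lceil \frac{r(p-1)}{r-p}\right\rceil .$$
*If $K$ is large enough, there is an integer $\mu$ such that, almost surely:*

1. *With fewer than $\mu$ entries per column, no lift whose features depend on at most $p$ coordinates has a unique low-rank completion.*
2. *With at least $\mu+2$ uniformly chosen entries per column and enough random columns, the lift by all degree-$q^*$ monomials in at most $p$ variables has a unique low-rank completion.*

*The lift in 2 is the $p$-fold tensorization if and only if $r\ge p^2$.*

Corollary 2 gives the formal statement and determines $\mu$ to within one. Theorem 3 answers the second question: any lift that works for half of the patterns with $\mu-2$ entries has $\Omega(d^{p+1})$ features, the size of the next tensorization.

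Section 2 defines general lifts. Section 3 contains the main results, and Section 4 gives examples. The longer proofs are in the appendices.

### 1.1 Related Work

Polynomial lifts for matrix completion were proposed in [2] and analyzed in [1]. Gaussian kernels are also used, for example in [3, 4]. The sampling conditions in [1, 2, 3] concern the lift by all monomials of a given degree, or up to a given degree. We know of no earlier bound that holds over all choices of features. Methods that cluster the columns need only $r+1$ entries per column [5], so our lower bounds measure the cost of reducing the problem to LRMC.

For $p=1$, Theorem 1 is the classical lemma behind the Darmois–Skitovich theorem. See [6, 7] for extensions and [8] for its role in the theory of ridge functions. We borrow from this literature the use of finite differences to remove summands. For $p\ge2$, a single subspace admits many non-polynomial solutions, and the new step is to combine differences along many subspaces.

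Lemma 4 uses the stationarity argument of Ådlandsvik [9] and Nenashev [10], as developed by Blomenhofer and Casarotti [11]. For the tensor lift it follows from [11]. Our other spaces of monomials are not irreducible representations, so we include the adapted proof. Exact tensorized ranks for generic UoS are known when $r=2$ [12] and when $p=2$ [13].

## 2 Setup and Algorithm

Let $X\in\mathbb R^{d\times N}$ have columns in $\mathscr V=U_1\cup\dots\cup U_K$, where each $U_k$ is an $r$-dimensional subspace. Each column is observed on a pattern $\omega\subset[d]$ of size $m<d$. "Almost everywhere (a.e.) on $\mathscr V$" refers to Lebesgue measure on each $U_k$. Unless stated otherwise, $2\le p\le r$.

**Definition 1.** A *lift of order $p$* is a map $\Phi=(\phi_1,\dots,\phi_D)$ on $\mathbb R^d$, not a.e. constant, in which each feature $\phi_a$ is a Borel function of the coordinates in a set $T_a$ with $|T_a|\le p$. The pattern $\omega$ reveals the features in $\upsilon=\{a:T_a\subset\omega\}$. The *lifted subspace* $\mathscr S\subset\mathbb R^D$ is the smallest subspace containing $\Phi(x)$ for a.e. $x\in\mathscr V$. We write $R=\dim\mathscr S$, and $\mathscr S_\upsilon$ for the projection of $\mathscr S$ onto the coordinates in $\upsilon$.

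**Definition 2.** The lift *succeeds with $m$ entries* if, for some $X$ and some choice of patterns that leaves no row fully observed, $\Phi(X)$ has column space $\mathscr S$ and is the only matrix of rank at most $R$ with the revealed entries. Otherwise it *fails*.

Failure therefore means that no amount of data and no choice of patterns can help.

Let $P_q(m)$ be the span of the degree-$q$ monomials on $\mathbb R^m$ that involve at most $p$ variables. Let $\Phi_q$ be the lift by these monomials on $\mathbb R^d$. For fixed $q\ge p$ it has $\Theta(d^p)$ features, and $\Phi_p$ is the tensorization of [1].

> **Algorithm 1: LADMC with order $p$ and degree $q$.**
>
> **Input:** The observed entries of $X$.
>
> **Lift:** Compute the revealed entries of $\Phi_q(X)$.
>
> **LRMC:** Find a completion of least rank.
>
> **Unlift:** In each column, choose an observed $x_i\ne0$ and recover $x_j$ from the feature $x_i^{q-1}x_j$. If all observed entries vanish, return the zero column.

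### 2.1 Generic unions of subspaces and local relations

Write $U_k$ as the range of a matrix $B_k$ with $r$ columns. We call the union *generic* if the entries of $B_1,\dots,B_K$ are algebraically independent over $\mathbb Q$. This holds almost surely for Gaussian matrices. The projection of a generic union onto any $m$ coordinates is a generic union in $\mathbb R^m$, so most of our analysis takes place there.

Restriction to the subspaces is a linear map
$$P_q(m)\to(\mathbb R[z_1,\dots,z_r]_q)^K,\qquad f\mapsto (f(B_kz))_{k\le K}.\tag{1}$$
For $\Phi_q$ and a pattern of size $m$, its rank is $\dim\mathscr S_\upsilon$. For $q\ge1$ put
$$\rho_q=\binom{r+q-1}{q},\qquad \kappa_q(m)=\frac{\dim P_q(m)}{\rho_q}=\frac1{\rho_q}\sum_{s=1}^p\binom ms\binom{q-1}{s-1}.$$
The map (1) has a nonzero kernel whenever $K<\kappa_q(m)$.

The minors of (1) are integer polynomials in the entries of the $B_k$, so generic matrices give it the largest possible rank. To prove that it is injective, it therefore suffices to find at most $K$ subspaces, of dimension at most $r$, on which no nonzero member of $P_q(m)$ vanishes. We call this *specialization*.

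**Definition 3.** A function on $\mathbb R^m$ is *$p$-local* if it has the form $\sum_{|T|\le p}f_T(x_T)$ with each $f_T$ Borel. A *relation* is a $p$-local function that vanishes a.e. on $\mathscr V$ but not a.e. on $\mathbb R^m$.

There are no relations when $m\le r$, since then $\mathscr V=\mathbb R^m$.

We use the anchored decomposition of a function [14]. For a fixed anchor $y\in\mathbb R^m$, put
$$f^T(x)=\sum_{T'\subset T}(-1)^{|T\setminus T'|}f(x_{T'},y_{[m]\setminus T'}).\tag{2}$$
Then $f=\sum_Tf^T$, and $f^T=0$ if $f$ does not depend on some $x_i$ with $i\in T$. Hence a Borel function is $p$-local exactly when $f^T=0$ for all $|T|>p$.

**Lemma 1.** *Let $f$ be $p$-local and $\mathscr V$ generic. If $f=0$ a.e. on $\mathbb R^m$, then $f=0$ a.e. on $\mathscr V$. If $f$ is a relation that equals a polynomial a.e., then each homogeneous part of that polynomial lies in the kernel of (1).*

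*Proof.* Suppose $f=0$ a.e. By Fubini's theorem, for almost every anchor, every function $x_{T'}\mapsto f(x_{T'},y_{[m]\setminus T'})$ vanishes a.e. By (2), $f$ is a combination of those with $|T'|\le p$. Each $U_k$ projects onto $\mathbb R^{T'}$, which gives the first claim.

For the second claim, differences along $p+1$ distinct coordinate axes annihilate the polynomial. Its monomials therefore involve at most $p$ variables. By the first claim it vanishes on the cone $\mathscr V$, and so do its homogeneous parts. ∎

## 3 Theory

### 3.1 Limitations of prior theory

The necessary conditions in [1] compare the number of revealed features with the rank of the lifted data. Neither quantity is bounded over general lifts, so a dimension count cannot answer the following.

**Question 1.** What is the least $m$ with which *some* lift of order $p$ succeeds?

We reduce this to a question that does not mention a lift.

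**Question 2.** What is the least $m$ for which a generic union in $\mathbb R^m$ has a relation?

**Proposition 1.** *Let $\mathscr V$ be generic. Suppose that, for every pattern of size $m$, no linear combination of the revealed features is a relation. Then the lift fails with $m$ entries.*

*Proof.* Take $X$ and patterns as in Definition 2, with $\Phi(X)$ having column space $\mathscr S$. We construct a second completion. Let $\bar{\mathscr S}$ be the smallest subspace containing $\Phi(x)$ for a.e. $x\in\mathbb R^d$. Lemma 1 gives $\mathscr S\subset\bar{\mathscr S}$, and the hypothesis gives $\mathscr S_\upsilon=\bar{\mathscr S}_\upsilon$.

If some column has $\dim\mathscr S_\upsilon<R$, add to it a nonzero vector of $\mathscr S$ that vanishes on $\upsilon$. So assume that $\dim\mathscr S_\upsilon=R$ for every pattern in use.

If $\mathscr S=\bar{\mathscr S}$, then every feature is a.e. on $\mathbb R^d$ a function of $x_\omega$, for each $\omega$ in use. Every coordinate is missing from some $\omega$, so $\Phi$ would be a.e. constant. Hence $\mathscr S\ne\bar{\mathscr S}$. Also $R>0$, because $U_1$ projects onto each $\mathbb R^{T_a}$.

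We can therefore choose an $R$-dimensional subspace $\mathscr S'\ne\mathscr S$ of $\bar{\mathscr S}$ so close to $\mathscr S$ that $\mathscr S'_\upsilon=\bar{\mathscr S}_\upsilon$ for all patterns in use. Completing every column within $\mathscr S'$ gives the second completion. ∎

### 3.2 Necessary conditions for arbitrary lifts

Let $\operatorname{cov}(m,r,p)$ be the least number of $r$-subsets of $[m]$ such that every $p$-subset lies in one of them. For $m>r\ge p\ge1$,
$$\operatorname{cov}(m,r,p)\ge\operatorname{cov}(m-1,r-1,p-1)+1.\tag{3}$$
To see this, choose a point missed by one of the sets, keep the sets that contain it, and delete it from each.

**Lemma 2.** *Let $0\le p\le r\le m$ and $K\ge\operatorname{cov}(m,r,p)$. Then no nonzero $p$-local polynomial vanishes on a generic union in $\mathbb R^m$.*

*Proof.* In each degree, specialize to the coordinate subspaces of a covering. Every monomial in at most $p$ variables survives restriction to one of them. ∎

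Our first main result shows that, with far fewer subspaces than this, polynomials are already the only relations.

**Theorem 1.** *Let $1\le p<r<m$ and $K\ge\operatorname{cov}(m-1,r-1,p-1)$. Then every relation on a generic union of $K$ subspaces of dimension $r$ in $\mathbb R^m$ equals a polynomial a.e.*

The proof is in Appendix A. For fixed $p$, the hypothesis asks for $K$ of order $(m/r)^{p-1}$, and this order is best possible. Indeed, if $p\ge2$ and $K<\kappa_{p-1}(m)$, then a nonzero form $g$ of degree $p-1$ vanishes on $\mathscr V$, and $e^{x_1}g$ is a relation.

**Corollary 1.** *Let $2\le p<r$ and $m\le K^{1/p}r/7$. Then a generic union in $\mathbb R^m$ has no relation, and every lift of order $p$ fails with $m$ entries.*

*Proof.* By Proposition 1 it suffices to prove the first claim, and we may assume $m>r$. Split $[m]$ into $n=\lceil m/t\rceil$ groups of size at most $t=\lfloor r/p\rfloor$. Since $t>r/(2p)$, we have $n\le2.5\,pm/r$. The unions of $p$ groups cover all $p$-subsets, so
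$$\operatorname{cov}(m,r,p)\le\binom np\le(en/p)^p\le(7m/r)^p\le K.$$
Now apply (3), Theorem 1, and Lemmas 1 and 2. ∎

### 3.3 The best degree

For fixed $q\ge p$,
$$\kappa_q(m)\sim\gamma_q\binom mp,\qquad \gamma_q=\frac1{\rho_q}\binom{q-1}{p-1},\qquad \frac{\gamma_{q+1}}{\gamma_q}=\frac{q(q+1)}{(q-p+1)(r+q)}.\tag{4}$$
Raising the degree gives more monomials on each set of $p$ coordinates, but it also raises the rank contributed by each subspace. The degree $q^*$ balances the two effects.

**Lemma 3.** *Let $p<r$. Then $q^*$ is the smallest maximizer of $\gamma_q$, and $q^*=p$ if and only if $r\ge p^2$. For every fixed $q\ge1$ other than $q^*$, we have $\kappa_{q^*}(m)-\kappa_q(m)\to\infty$ as $m\to\infty$.*

*Proof.* In the last ratio in (4), the numerator minus the denominator is $r(p-1)-q(r-p)$. This proves the first two claims, and shows that only $q^*+1$ can tie with $q^*$. The coefficient of $\binom m{p-1}$ in $\kappa_q(m)$ is $\gamma_q(p-1)/(q-p+1)$, which breaks any tie in favor of $q^*$. Finally, $\kappa_q(m)=O(m^{p-1})$ for $q<p$. ∎

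The next lemma shows that the dimension count is nearly exact in each fixed degree. The lemma after it excludes all high degrees at once.

**Lemma 4.** *Let $m\ge p\rho_q$. For a generic union, the map (1) is onto if $K\le\kappa_q(m)-\rho_q$, and injective if $K\ge\kappa_q(m)+\rho_q$.*

**Lemma 5.** *Let $p<r<m$. Let $t,a\ge1$ be integers with $u=r-(p-1)t\ge1$, and put $h=\binom{u+a-1}{a}$. If*
$$K\ge\binom{\lceil m/t\rceil}{p-1}\left\lceil\frac mh\right\rceil,\tag{5}$$
*then every relation on a generic union in $\mathbb R^m$ is a.e. a polynomial of degree at most $p(a-1)$.*

Together they answer Question 2.

**Theorem 2.** *For each $p\ge2$ there is a constant $K_0(p)$ such that the following holds for all $K\ge K_0(p)$, all $r>p$ and all $m$. A generic union of $K$ subspaces of dimension $r$ in $\mathbb R^m$ has a relation if and only if it has one in $P_{q^*}(m)$.*

*In particular, when $r\ge p^2$, it has a relation if and only if it lies on a hypersurface of degree $p$.*

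Lemmas 4 and 5 and Theorem 2 are proved in Appendix B.

### 3.4 Sufficient conditions for monomial lifts

**Proposition 2.** *Let $\mathscr V$ be generic, $q\ge p$, $m-1\ge p\rho_q$ and $K\le\kappa_q(m-1)-\rho_q$. Suppose every pattern of size $m$ is used on a set of columns whose lifts span $\mathscr S$. Then $\Phi_q(X)$ is the only completion of rank at most $R=K\rho_q$, and Algorithm 1 returns $X$.*

*Proof.* By Lemma 4, $\dim\mathscr S_\upsilon=K\rho_q=\dim\mathscr S$ for every pattern of size at least $m-1$. So a vector of $\mathscr S$ is determined by the features that any such pattern reveals.

Let $\mathscr S'$ be the column space of a completion of rank at most $R$. For every pattern of size $m$ we have $\mathscr S'_\upsilon\supset\mathscr S_\upsilon$, and the dimensions force equality. Given $y\in\mathscr S'$, let $s_\omega\in\mathscr S$ agree with $y$ on the features revealed by $\omega$. If $|\omega\cap\omega'|=m-1$, then $s_\omega=s_{\omega'}$. Hence all the $s_\omega$ coincide. Every feature is revealed by some pattern, so $y\in\mathscr S$.

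Each completed column thus lies in $\mathscr S$, and so equals the true lifted column. The last step of Algorithm 1 is correct because a nonzero point of $\mathscr V$ cannot vanish on $m\ge r$ coordinates. ∎

### 3.5 Implications for LADMC

#### 3.5.1 Entries per column

Let $\mu_q$ be the least $m$ for which (1) has a nonzero kernel, and let $m_q$ be the least $m$ with $\kappa_q(m)>K$. By (4), $m_q\sim(p!\,K/\gamma_q)^{1/p}$ as $K\to\infty$.

**Corollary 2.** *Fix $2\le p\le r$ and $q\ge p$. For all sufficiently large $K$, and every generic union in any dimension $d>m$, the following hold.*

*(a) We have $\mu_q\in\{m_q-1,m_q\}$. The lift $\Phi_q$ fails if $m<\mu_q$ and succeeds if $m\ge\mu_q+2$.*

*(b) If $p<r$, every lift of order $p$ fails when $m<\mu_{q^*}$.*

*Proof.* Both failure statements follow from Proposition 1, using Theorem 2 for (b). Clearly $\mu_q\le m_q$, and $\mu_q\to\infty$ by Lemma 2. Lemma 4 then gives $K<\kappa_q(\mu_q)+\rho_q$. Since $\kappa_q(m+1)-\kappa_q(m)\to\infty$, it follows that $K\le\kappa_q(\mu_q+1)-\rho_q$ for large $K$. Hence $m_q\le\mu_q+1$, and Proposition 2 applies whenever $m\ge\mu_q+2$. ∎

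So tensorization is optimal to within two entries when $r\ge p^2$. When $p<r<p^2$, it needs more entries than $\Phi_{q^*}$ by the asymptotic factor $(\gamma_{q^*}/\gamma_p)^{1/p}>1$.

#### 3.5.2 Number of features

We now remove the restriction on the order. Let $F$ be any $D$-dimensional space of Borel functions on $\mathbb R^d$, and let $F_\omega$ consist of its members that depend only on $x_\omega$. Call $\omega$ *sufficient* if every member of $F$ agrees a.e. on $\mathscr V$ with a member of $F_\omega$. This is what is needed to complete a lifted column linearly, even when $\mathscr S$ is known and every member of $F_\omega$ counts as revealed.

**Theorem 3.** *Let $\mathscr V\subset\mathbb R^d$ be generic, and suppose its projections onto $m+1$ coordinates have no $p$-local relations. Suppose some $f_0\in F$ is not a.e. constant on $\mathscr V$. Then the fraction of patterns of size $m$ that are sufficient is at most*
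$$D\left(\frac md\right)^{p+1}+\frac m{d-m+1}.$$

*Proof.* List the subsets of $[d]$ in order of nondecreasing size, and fix an anchor in (2). The *leading set* of a nonzero $f$ is the last $T$ with $f^T\ne0$. Functions with distinct leading sets are linearly independent, so at most $D$ leading sets occur in $F$.

Discard every pattern that contains a leading set of size greater than $p$. This removes a fraction at most $D(m/d)^{p+1}$. For each remaining $\omega$, all members of $F_\omega$ are $p$-local.

For each remaining sufficient $\omega$, choose $f_\omega\in F_\omega$ equal to $f_0$ a.e. on $\mathscr V$. By Lemma 1, $f_\omega$ is not a.e. constant on $\mathbb R^d$. Choose $i\in\omega$ such that $f_\omega$ does not agree a.e. with any function independent of $x_i$.

Suppose another remaining sufficient pattern $\omega'$ contains $\omega\setminus\{i\}$. Then $f_\omega-f_{\omega'}$ is a $p$-local function of $m+1$ coordinates that vanishes a.e. on $\mathscr V$. It therefore vanishes a.e. on $\mathbb R^d$, which is impossible because $i\notin\omega'$. Hence the map $\omega\mapsto\omega\setminus\{i\}$ is injective, and at most $\binom d{m-1}$ sufficient patterns remain. ∎

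For $p<r$, the hypothesis holds if $m+1\le K^{1/p}r/7$, or if $K\ge K_0(p)$ and $m\le\mu_{q^*}-2$. If half of the patterns are sufficient and $d\ge5m$, then $D\ge\frac14(d/m)^{p+1}$. This applies in particular to sketches of a tensorization, when the sketch is completed in place of the tensorized matrix.

## 4 Examples

Table 1 evaluates the constants in Corollary 2.

| $p$ | $r$ | $q^*$ | $\gamma_{q^*}/\gamma_p$ | $\lim\mu_{q^*}/\mu_p$ |
|---|---|---|---|---|
| 2 | 3 | 3 | 6/5 | 0.91 |
| 2 | ≥ 4 | 2 | 1 | 1 |
| 3 | 4 | 8 | 28/11 | 0.73 |
| 3 | 5 | 5 | 5/3 | 0.84 |
| 3 | ≥ 9 | 3 | 1 | 1 |
| 4 | 5 | 15 | 6370/969 | 0.62 |

*Table 1. The best lift compared with tensorization as $K\to\infty$. The fourth column is the gain in the number of subspaces at a given $m$. The last column is the ratio of the required entries per column.*

**Example 1.** Let $r=p+1$. Then $q^*=p^2-1$ and $\gamma_p=1/\binom{2p}p$, while $\gamma_{q^*}\sim1/(ep)$ as $p\to\infty$. The ratio in the last column of Table 1 therefore tends to $1/4$.

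**Example 2.** The main synthetic experiment of [1] has $d=15$ and $r=p=2$. Take $K=40$. Generic lines in projective space of dimension at least three impose conditions of maximal rank on forms of each degree [12]. So the quadratic tensorization has full rank $120$, and it fails for every $m<15$.

For $\Phi_5$, whose features also involve only pairs of coordinates, we have $\rho_5=6$ and $\kappa_5(12)=46$. By Proposition 2, it succeeds with $13$ entries per column.

## 5 Conclusion

For a union of many generic subspaces of dimension $r>p$, the choice among all lifts of order $p$ comes down to the choice of one degree. That degree is $p$ exactly when $r\ge p^2$.

Our results concern uniqueness in the LRMC step. They do not address running time or the least number of columns. They also do not limit methods such as VMC [2] and iLADMC [1], which enforce the nonlinear structure of the lifted columns.

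One boundary case remains open. When $p=r$, the constants $\gamma_q$ increase to $1$, and Lemma 2 excludes polynomial relations once $K\ge\binom mr$. We do not know whether measurable features can do substantially better in that case.

## Appendix A. Proof of Theorem 1

We identify functions that agree a.e. on $\mathbb R^m$. Let $\Delta_vg(x)=g(x+v)-g(x)$, and work in the commutative real algebra generated by the translations. For a subspace $W$, let $J_W$ be the ideal generated by the $\Delta_w$ with $w\in W$. Write $J_i$ for the ideal of the $i$th coordinate axis. We have
$$\Delta_{v+w}=\Delta_v+\Delta_w+\Delta_v\Delta_w,\qquad\text{and hence}\qquad J_{W+W'}=J_W+J_{W'}.\tag{6}$$
An ideal $I$ is *nilpotent on* a set of functions if some power of $I$ annihilates that set. We use three elementary facts.

- A finite sum of ideals that are nilpotent on a set is nilpotent on it.
- A product of $p+1$ distinct $J_i$ annihilates every $p$-local function.
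- If $J_jg=0$ for all $j\notin T$, then $g$ is a.e. a function of $x_T$, by Fubini's theorem.

The next lemma is a form of Fréchet's characterization of polynomials [15].

**Lemma 6.** *If $J_W^{e+1}g=0$, then $\sigma(v_1,\dots,v_e)=\Delta_{v_1}\cdots\Delta_{v_e}g$ is symmetric and $\mathbb R$-multilinear on $W^e$. If $W=\mathbb R^m$, then $g$ is a polynomial.*

*Proof.* By (6), $\sigma$ is additive in each argument. Translation is continuous for local convergence in measure, so $\sigma$ is linear in each argument. If $W=\mathbb R^m$, the values of $\sigma$ are constants, and $J_W^e$ annihilates $g(x)-\sigma(x,\dots,x)/e!$. Induct on $e$. ∎

For a $p$-subset $T'\subset[m]$, put $W_{k,T'}=\{v\in U_k:v_{T'}=0\}$.

**Lemma 7.** *Let $|T|=s\ge1$ and $E=\{v:v_T=0\}$. Let $k_1,\dots,k_s$ be distinct, and let $T_1,\dots,T_s$ be $p$-subsets that do not contain $T$. Then $E+\sum_jW_{k_j,T_j}$ contains the $i$th coordinate axis for some $i\in T$.*

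*Proof.* Suppose not. Then the orthogonal complement of this sum contains a vector $\zeta$ with support exactly $T$. Scale $\zeta$ so that one entry equals $1$.

Since $\zeta\perp W_{k_j,T_j}$, the vector $\zeta^{\mathsf T}B_{k_j}$ is a combination of the $p$ rows of $B_{k_j}$ indexed by $T_j$. Solve this equation for one row indexed by $T\setminus T_j$. Doing so for every $j$ expresses $sr$ entries of the matrices as rational functions of their other entries and of $s-1+sp$ further numbers. Since $r>p$, we have $sr>s-1+sp$. This contradicts algebraic independence. ∎

*Proof of Theorem 1.* Suppose $f$ is a relation that is not a polynomial. By Lemma 6, some $J_i$ is not nilpotent on $f$. Choose a maximal nonempty set $T$ such that $I=\prod_{i\in T}J_i$ is not nilpotent on $f$. Then $s=|T|\le p$.

Put $E=\{v:v_T=0\}$. By maximality, $IJ_E=\sum_{j\notin T}IJ_j$ is nilpotent on $f$. Let $e\ge0$ be the least integer such that
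$$I^nJ_E^{e+1}f=0\tag{7}$$
for some $n\ge1$. Fix such an $n$, and put $\mathcal M=I^nJ_E^ef$. Then $J_E\mathcal M=0$. Moreover, $I$ is not nilpotent on $\mathcal M$: this follows from the choice of $e$ if $e>0$, and from the choice of $T$ if $e=0$.

Let $\mathcal T$ be the family of $p$-subsets of $[m]$ that do not contain $T$, and put
$$Q_k=\prod_{T'\in\mathcal T}J_{W_{k,T'}}.$$
This ideal is generated by products of differences along $U_k$. We first show that it can replace $I$ in (7).

*Step 1: $Q_k^nJ_E^{e+1}f=0$.* We have $J_{W_{k,T'}}\subset\sum_{j\notin T'}J_j$. Expanding the product, $Q_k$ lies in a sum of ideals $\prod_{j\in H}J_j$, where $H$ is contained in no member of $\mathcal T$. Since $m>p$, such an $H$ either contains $T$ or has more than $p$ elements. In the first case the ideal lies in $I$, and in the second it annihilates $f$. Now use (7).

*Step 2: $Q_k^n\Delta_v^ef=0$ for every $v\in U_k\cap E$.* Let $c$ be a generator of $Q_k^n$ that is a product of differences along $U_k$. Then $c\Delta_v^ef$ is $p$-local and vanishes a.e. on $U_k$. By Step 1 it is annihilated by $J_E$, so it equals some $g_0(x_T)$ a.e. on $\mathbb R^m$. By Lemma 1, the two functions also agree a.e. on $U_k$. Since $U_k$ projects onto $\mathbb R^T$, we get $g_0=0$ a.e.

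*Step 3: if $G\subset[K]$ and $|G|\ge K-s+1$, then $\prod_{k\in G}Q_k^n$ annihilates $\mathcal M$.* Take $c\in I^n\prod_{k\in G}Q_k^n$ and put $g=cf$. By (7) and Lemma 6, the map $v\mapsto\Delta_v^eg$ is a form of degree $e$ on $E\cong\mathbb R^{m-s}$ whose coefficients are functions. Since $c\in I$, the coefficient of any monomial in more than $p-s$ variables is zero. By Step 2, the form vanishes on $U_k\cap E$ for every $k\in G$.

The subspaces $U_k\cap E$ form a generic union of dimension $r-s$. Indeed, a basis of $U_k\cap E$ is given by the Schur complement of an $s\times s$ block of $B_k$ in the rows $T$, and the entries of these complements are algebraically independent. By (3), $|G|\ge\operatorname{cov}(m-s,r-s,p-s)$.

Compose the form with any linear functional on the span of its coefficients. Lemma 2 shows that the result is zero, so the form itself is zero. By polarization, $J_E^eg=0$, as required.

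*Step 4: the contradiction.* Choose a maximal set $\mathcal N\subset[K]\times\mathcal T$ such that
$$I'=I\prod_{(k,T')\in\mathcal N}J_{W_{k,T'}}$$
is not nilpotent on $\mathcal M$. Such a set exists because the empty set qualifies. By Step 3, at most $K-s$ indices $k$ satisfy $\{k\}\times\mathcal T\subset\mathcal N$. So there are $s$ pairs $(k_j,T_j)\notin\mathcal N$ with distinct $k_j$.

By maximality, each $I'J_{W_{k_j,T_j}}$ is nilpotent on $\mathcal M$, and so is $I'J_E$. By (6) and Lemma 7, their sum contains $I'J_i$ for some $i\in T$. But $I'\subset J_i$, so $I'^2$ is nilpotent on $\mathcal M$. This contradicts the choice of $\mathcal N$. ∎

## Appendix B. Proofs of Lemmas 4 and 5 and Theorem 2

*Proof of Lemma 4.* Write $\rho=\rho_q$. For a generic tuple $\mathbf B$ of basis matrices, let $Z(\mathbf B)$ be the kernel of (1). Let $\delta_k$ be the drop in its dimension when the $k$th matrix is added.

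Fix a generic $m\times r$ matrix $A$. For each tuple $\mathbf B$ such that $(\mathbf B,A)$ is generic, put
$$H(\mathbf B)=\{f(Az):f\in Z(\mathbf B)\}.$$
If $\mathbf B$ has length $k-1$, this space has dimension $\delta_k$. It can only shrink when a matrix is added, so $\rho\ge\delta_1\ge\delta_2\ge\cdots$.

We claim that $\delta_k=\delta_{k+1}>0$ implies $\delta_k=\rho$. Under this hypothesis, adding an algebraically independent matrix to a tuple of length $k-1$ leaves $H$ unchanged, and so does then deleting one of the old matrices. Any two such tuples can be changed in this way into a common new tuple. Hence $H=H(\mathbf B)$ does not depend on $\mathbf B$.

Take a nonzero $f\in Z(\mathbf B)$. Let $g$ be a permutation matrix times an invertible rational diagonal matrix. Then $f\circ g\in Z(g^{-1}\mathbf B)$, so $f(gAz)\in H$. Distinct monomials are distinct characters of the diagonal matrices. The span of the $f\circ g$ therefore contains a monomial of $f$ together with all its permuted copies.

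Since $m\ge p\rho$, we can choose $\rho$ copies in disjoint sets of variables. Specialize $A$ to have equal rows within each set. The copies then restrict to $\rho$ arbitrary $q$th powers of linear forms, which can be chosen to span $\mathbb R[z]_q$. So they also span for generic $A$, which proves the claim.

Let $k_0$ be the number of indices with $\delta_k=\rho$. The later $\delta_k$ decrease strictly until they reach zero. By Lemma 2, $\sum_k\delta_k=\dim P_q(m)$. Thus
$$k_0\le\kappa_q(m)\le k_0+(\rho-1)/2.$$
The map (1) is onto for $K\le k_0$ and injective for $K\ge k_0+\rho-1$. ∎

*Proof of Lemma 5.* Split $[m]$ into $n=\lceil m/t\rceil$ groups of size at most $t$. A union of $p-1$ groups has at most $r-1$ elements, so $\operatorname{cov}(m-1,r-1,p-1)\le\binom n{p-1}$ and Theorem 1 applies. By Lemma 1, it remains to show that (1) is injective for $q>p(a-1)$. We specialize.

Choose linear forms $\ell_1,\dots,\ell_h$ on $\mathbb R^u$ with independent $a$th powers. Their $b$th powers are independent for every $b\ge a$. To see this, differentiate a dependence $b-a$ times in a direction on which no $\ell_i$ vanishes.

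For each union $G$ of $p-1$ groups, split $[m]\setminus G$ into at most $\lceil m/h\rceil$ sets $G'$ of size at most $h$. Associate to $(G,G')$ the subspace on which $x_G$ is free, the coordinates in $G'$ are distinct forms $\ell_i(z)$, and all other coordinates vanish. These subspaces have dimension at most $r$, and by (5) there are at most $K$ of them.

Suppose $f\in P_q(m)$ vanishes on all of them. Setting $z=0$ shows that every monomial meeting at most $p-1$ groups has coefficient zero. Any other monomial has one variable in each of $p$ groups, and one of its exponents is some $b\ge a$. Write it as $x_i^bx^\beta$. Let $G$ be the union of the groups met by $x^\beta$, and choose $G'$ containing $i$.

The monomial $x^\beta$ already involves $p-1$ variables. So its coefficient in the restriction of $f$ to the subspace of $(G,G')$ is $\sum_{j\in G'}c_j\ell_j(z)^b$, where the forms are relabeled by $G'$ and $c_j$ is the coefficient of $x_j^bx^\beta$ in $f$. Independence gives $c_i=0$. Hence $f=0$. ∎

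*Proof of Theorem 2.* It suffices to find $c=c(p)$ such that the equivalence holds whenever $m\ge cr$. Indeed, if $m<cr$ and $K\ge(7c)^p$, Corollary 1 shows that there are no relations. We may also assume $K\ge\kappa_{q^*}(m)$, since otherwise $P_{q^*}(m)$ contains a relation.

First let $r\ge p^2$, so that $q^*=p$, and put $\lambda=m/r$. Use Lemma 5 with $t=\lfloor r/p\rfloor$ and $a=2$. Then $\lceil m/t\rceil\le3p\lambda$, $u\ge r/p$ and $h\ge r^2/(2p^2)$. The right side of (5) is at most $(3p\lambda)^{p-1}(1+2p^2\lambda/r)$, whereas
$$K\ge\kappa_p(m)=\prod_{i=0}^{p-1}\frac{m+i}{r+i}\ge(\lambda/2)^p.$$
So (5) holds once $\lambda$ and $r$ are both at least some $r_0(p)\ge p^2$. Every relation is then a polynomial of degree at most $p$. Multiplying a nonzero homogeneous part by a power of $x_1$ gives a relation in $P_p(m)$.

It remains to treat each of the finitely many $r<r_0(p)$, for all sufficiently large $m$. Choose $a$ with $p/(a+1)<\gamma_{q^*}$, and use Lemma 5 with $t=1$. Since $u\ge2$, we have $h\ge a+1$. The right side of (5) is therefore at most
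$$\left(\frac p{a+1}+o(1)\right)\binom mp,$$
which is less than $\kappa_{q^*}(m)$ for large $m$. So every relation is a polynomial of degree at most $p(a-1)$.

Consider the finitely many positive degrees $q\ne q^*$ in this range. For large $m$, Lemma 3 gives $K\ge\kappa_q(m)+\rho_q$, so Lemma 4 excludes each of them. Every relation therefore lies in $P_{q^*}(m)$. ∎
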